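# Polynomial-time recovery and a matching low-degree bound for sparse mixture linear regression with many responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for penalized EM algorithms in high-dimensional mixture linear regression need a starting value near the truth. With one response and $s$ relevant predictors out of $p$, finding such a value efficiently is believed to take about $s^2$ observations in the worst case. We show that $q$ responses sharing the latent label lower this barrier. Separation is measured by an effective number of responses $r$, which is a sum of squared canonical correlations. We assume well-conditioned Gaussian predictors, sub-Gaussian errors, mixing proportions bounded below, and $n\gtrsim s\log p+q$. If $r\gtrsim\log n$ and $n\gtrsim s^2(q+\log p)/r^2$, a polynomial-time algorithm recovers the number of components and every label with high probability. It needs no starting value, no knowledge of either covariance matrix, and no bound on the coefficients. For $s\le p^{1/2-c}$, we prove a low-degree lower bound of the same order $s^2(q+\log p)/r^2$ for the associated testing problem. When $r\asymp q\gtrsim\log(np)$, a sample of order $s^2/q+s\log p$ suffices.

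## 1 Introduction

Let $Y\in\mathbb R^q$ be a vector of responses and $X\in\mathbb R^p$ a vector of predictors. We study the model

$$Y=\beta_W^TX+\epsilon,\qquad \mathbb P(W=k)=\omega_k,\quad k=1,\dots,K,\tag{1}$$

where $X$, the error $\epsilon$ and the latent label $W$ are independent. Write $\Sigma=\mathrm{cov}(X)$ and $\Sigma_y=\mathrm{cov}(\epsilon)$. The matrices $\beta_k\in\mathbb R^{p\times q}$ vanish outside a common set $S$ of at most $s$ rows. We observe $n$ independent copies of $(X,Y)$, and $p$ may be much larger than $n$.

Penalized likelihood estimators for such models were studied by Städler et al. (2010) and, for several responses, by Devijver (2015). Guarantees for the iterates of the EM algorithm were given by Balakrishnan et al. (2017) and, under sparsity, by Yi and Caramanis (2015) and Zhang et al. (2020). Wang, Zhang and Mai (2023) removed sample splitting from the sparse analysis. They also treated model (1), and asked what is gained by fitting the responses together. Their multivariate theorem assumes $K=2$, a known $\Sigma_y$, bounded coefficients, and an initial value in a contraction basin.

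The initial value is a real obstacle. For $q=1$, there is strong evidence that efficient algorithms need about $s^2$ observations, although about $s\log p$ suffice statistically. The evidence comes from statistical query bounds (Fan et al., 2018), average-case reductions (Brennan and Bresler, 2020) and low-degree bounds (Arpino and Venkataramanan, 2023). The last of these persists when the noise vanishes.

For several responses, the closest work we know is that of Li, Lee and Bresler (2017) on blind calibration with jointly sparse signals. The symmetric two-component mixture is the real analogue of their model with gains $\pm1$. Their initialization is proved to work with order $s^2$ observations, whatever the number of responses. Cao et al. (2026) learn mixtures with one response in time polynomial in $K$. They do not use sparsity, and their sample size is polynomial in $p$.

We show that the gain from several responses is governed by one number. For $k\ne l$, define

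$$V_{kl}=(\beta_k-\beta_l)^T\Sigma(\beta_k-\beta_l),\qquad r_{kl}=\mathrm{tr}\{(\Sigma_y+V_{kl})^{-1}V_{kl}\}=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2},\tag{2}$$

where the $\sigma_j$ are the singular values of $\Sigma^{1/2}(\beta_k-\beta_l)\Sigma_y^{-1/2}$. This is the sum of the squared canonical correlations between $X$ and $(\beta_k-\beta_l)^TX+\epsilon$. Each direction contributes less than one, however strong its signal. We call $r=\min_{k\ne l}r_{kl}$ the *effective number of responses*. It is always below $\min(s,q)$.

The first contribution is a global guarantee. Assume well-conditioned Gaussian predictors, sub-Gaussian errors, proportions bounded below, and $n\gtrsim s\log p+q$. With high probability, our polynomial-time algorithm recovers $K$ and all $n$ labels once

$$r\ \gtrsim\ \log n+s\sqrt{\frac{q+\log p}{n}}.\tag{3}$$

Both covariance matrices are unknown, and the distances between components may have very different scales. If $r\asymp q\gtrsim\log(np)$, the required sample size is of order $s^2/q+s\log p$. The quadratic barrier therefore disappears once $q\gtrsim s/\log p$ as well. The coefficients are then estimated at the rate available with observed labels.

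The second contribution is a set of converse results in a symmetric two-component model. For $s\le p^{1/2-c}$, low-degree polynomials cannot even detect the mixture when $r$ is of smaller order than the second term of (3). Exhaustive search, in contrast, finds most labels when $n\gtrsim s\log p$ and $r\gtrsim1+s(q+\log p)/n$. The term $\log n$ is necessary for exact recovery by any method.

Several ingredients are borrowed. Screening followed by a spectral method goes back to Johnstone and Lu (2009) and is used for sparse Gaussian mixtures by Löffler et al. (2022) and Even et al. (2025). Our screening identity is that of principal Hessian directions (Li, 1992), with predictor and response exchanged. Recursive spectral splitting appears in Achlioptas and McSherry (2005). Other sources are credited where they are used.

Section 2 describes the algorithm and Section 3 gives its guarantees. Section 4 contains the converse results, and Section 5 is a short discussion. All proofs are in the supplementary material that follows.

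## 2 Estimation

The algorithm takes three inputs: the sparsity bound $s$, a lower bound $\omega_0$ on the proportions, and the regularity constant $M$ of Section 3. Put

$$\tau=\sqrt{\frac{q+\log p}{n}},\quad \zeta_0=1+(s+\log n)\tau,\quad K_0=\lfloor1/\omega_0\rfloor,\quad m=\min\{p,\lceil256M^4s\rceil\}.$$

To explain the main step, suppose that $\mathrm E(YY^T)=I_q$, and let $a_{kj}=\mathrm E(X_jY\mid W=k)$. The covariance $\sum_k\omega_ka_{kj}$ between $X_j$ and $Y$ can vanish for every $j$. With $\phi(x)=e^{-x^2/2}$ and Gaussian $X$, however,

$$\mathrm{cov}\{\phi(X_j),YY^T\}=-(1+\Sigma_{jj})^{-3/2}\sum_k\omega_ka_{kj}a_{kj}^T.\tag{4}$$

The components cannot cancel in (4). A signal spread evenly over $s$ rows gives this matrix a spectral norm of order $r/s$, while the sampling error has order $\tau$. So when $r\asymp q\gtrsim\log p$, the signal grows like $q$ and the noise only like $\sqrt q$.

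Whitening $Y$ can hide a difference between two components in two ways. A large common coefficient may dominate the variance, or a distant third component may do so. We handle the first by a centering step, and the second by separating the components recursively.

For a sample of size $N$ with data matrices $\mathbf X,\mathbf Y$, let $\widehat\Gamma(\beta)=(\mathbf Y-\mathbf X\beta)^T(\mathbf Y-\mathbf X\beta)/N$. For a positive definite $q\times q$ matrix $A$, let $\mathcal H_A(z)$ keep the $m$ rows of $z$ on which $zA$ has the largest norms, and set the others to zero. We use the update

$$\beta^+=\mathcal H_A\Big\{\beta+\frac{\mathbf X^T(\mathbf Y-\mathbf X\beta)}{4MN}\Big\}.\tag{5}$$

The constants $c_1,c_2$ below depend only on $(M,\omega_0)$ and are fixed in the proof of Lemma 2.

**Algorithm 1 (one cut).** *Input:* two independent samples and a level $\zeta\ge\zeta_0$.

1. *Centering.* On the first sample, start at $\beta=0$ and iterate (5), each time with $A=\widehat\Gamma(\beta)^{-1/2}$. Let $\widehat\beta$ be the first iterate for which $\mathrm{tr}\{\widehat\Gamma(\beta)^{-1}\widehat\Gamma(\beta^+)\}\ge q-1$.

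2. *Screening.* From now on use only the second sample, of size $N$. Set $\widetilde Y_i=\widehat\Gamma(\widehat\beta)^{-1/2}(Y_i-\widehat\beta^TX_i)$ and $\bar\phi_j=N^{-1}\sum_i\phi(X_{ij})$. Select
$$T=\Big\{j:\Big\|\frac1N\sum_i\{\phi(X_{ij})-\bar\phi_j\}\widetilde Y_i\widetilde Y_i^T\Big\|_2>c_1\tau\Big\}.$$

3. *Clustering.* Stack the vectorized matrices $Z_i=X_{i,T}\widetilde Y_i^T$ as rows and take the best rank-$K_0$ approximation. Cluster its rows by a constant-factor approximation to $K_0$-means (e.g. Kanungo et al., 2004). Keep the centers of the clusters with at least $\omega_0^2N/2$ points. View each kept center as a $|T|\times q$ matrix and cap its singular values at $\sqrt{2M/\omega_0}$.

4. *Cutting.* Let $\widehat\mu,\widehat\mu'$ be the kept centers at the largest Frobenius distance $D$, with $D=0$ if $T$ is empty. If $D^2<c_2\zeta$, make no cut. Otherwise project the kept centers on $H=(\widehat\mu-\widehat\mu')/D$, and let $h$ be the midpoint of the largest gap between consecutive projections.

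*Output:* no cut, or the rule that sends an observation left or right by the sign of $\langle X_T\widetilde Y^T,H\rangle-h$.

**Algorithm 2 (labels and coefficients).**

1. Divide the data into three nearly equal parts. From the first, form $2K_0$ batches of size $\lfloor n/(6K_0)\rfloor$.
2. Grow a binary tree with at most $K_0$ levels. At each level, pass two new batches down the tree and apply Algorithm 1, with $\zeta=\zeta_0+\log n$, at every node of that level. A node with no cut is a leaf.
3. Grow a second tree in the same way from the second part.
4. Label parts two and three by the first tree, and parts one and three by the second. Match the two sets of leaves using part three.
5. Within each resulting group $k$, iterate (5) from zero with $A=I_q$, using all observations in the group. Call the iterates $\widehat\beta_k^{(t)}$.

## 3 Theory

### 3.1 Preliminary

We write $|x|$ for the Euclidean norm of a vector. For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the spectral norm, Frobenius norm and Frobenius inner product. An index set used as a subscript selects rows. We assume $p\ge3$ and $1\le s\le p$. Unless stated otherwise, the positive constants $c,C$ depend only on $(M,\omega_0)$, and they may change from line to line.

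Let $\bar\beta=\sum_k\omega_k\beta_k$ and $V=\frac12\sum_{k,l}\omega_k\omega_lV_{kl}$. The residual covariance at a fixed matrix $\beta$ is

$$\Gamma(\beta)=\mathrm E(Y-\beta^TX)(Y-\beta^TX)^T=\Sigma_y+V+(\beta-\bar\beta)^T\Sigma(\beta-\bar\beta).\tag{6}$$

### 3.2 Main results

We use the following conditions, with $M\ge1$.

- **(C1)** $X\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[M^{-1},M]$.
- **(C2)** Every $\omega_k\ge\omega_0$, and all $\beta_k$ vanish outside a common set $S$ of at most $s$ rows.
- **(C3)** $\epsilon$ has mean zero and nonsingular covariance $\Sigma_y$, and $\mathrm E\exp(u^T\epsilon)\le\exp(Mu^T\Sigma_yu/2)$ for all $u$.
- **(C4)** $n\ge C_0(s\log p+q)$, where $C_0=C_0(M,\omega_0)$ is sufficiently large.

Condition (C3) holds for Gaussian errors with any nonsingular covariance. Condition (C4) lets $q$ be proportional to $n$. No condition bounds the $\beta_k$.

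The next two lemmas describe Algorithm 1 on samples with sizes between $\omega_0^2n/14$ and $n$. They allow $K=1$. They also apply to the law of $(X,Y)$ given $W\in\mathcal A$, for any nonempty set $\mathcal A$ of components, since that law satisfies the same conditions.

**Lemma 1.** *Under (C1)–(C4), with probability at least $1-C/p$, the centering step stops within $1+\log\det\{4\Sigma_y^{-1}\Gamma(0)\}$ iterations, and*
$$\mathrm{tr}\{\Gamma(\widehat\beta)^{-1}(\widehat\beta-\bar\beta)^T\Sigma(\widehat\beta-\bar\beta)\}\le C(1+s\tau^2).$$

**Lemma 2.** *Under (C1)–(C4), for any fixed $\zeta\ge\zeta_0$, the following hold with probability at least $1-C(p^{-1}+n^{-1})$.*

*(a) If a cut is made, each component has a side, and both sides contain a component. A new observation from any component goes to the wrong side with probability at most $e^{-cD^2}\le e^{-3\zeta}$.*

*(b) If $\max_{k\ne l}r_{kl}\ge C\zeta$, then a cut is made and $D^2\ge c\max_{k\ne l}r_{kl}$.*

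Lemma 1 does not say that $\widehat\beta$ is accurate in every direction. It bounds the effective number of response directions in which the error is large. This is enough, because each such direction costs at most a constant in the separation.

**Theorem 1.** *Assume (C1)–(C4) and, if $K\ge2$,*
$$r\ge C\Big(\log n+s\sqrt{\frac{q+\log p}{n}}\Big).$$
*With probability at least $1-C(p^{-1}+n^{-1})$, Algorithm 2 returns exactly $K$ groups, and they form the true partition of the $n$ observations. On the same event, after relabeling, for all $k$ and all $t\ge0$,*
$$\|\widehat\beta_k^{(t)}-\beta_k\|_F^2\le C\kappa^t\|\beta_k\|_F^2+C\|\Sigma_y\|_2\frac{s(q+\log p)}{n},$$
*where $\kappa\in(0,1)$ depends only on $M$. On this event, finding the partition takes a number of operations polynomial in $n,p,q$ and $\log\det\{\Sigma_y^{-1}\mathrm E(YY^T)\}$.*

Because the partition is exact, any procedure that uses observed labels gives the same output here, with the stated probability. The rate $s(q+\log p)/n$ is that of the group lasso with observed labels. For isotropic errors it is minimax up to replacing $\log p$ by $\log(p/s)$ (Lounici et al., 2011). Our bound has no factor $\log n$ and no bias from the unknown error law.

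In Wang et al. (2023), $s$ counts nonzero entries, whereas here it counts nonzero rows. Their local rate can be smaller than ours when the rows are themselves sparse.

With two components and approximate recovery, $r$ need not grow with $n$.

**Theorem 2.** *Assume (C1)–(C4), $K=2$ and $r\ge C\{1+(s+\log n)\tau\}$. Apply Algorithm 1 to the two halves of the data with $\zeta=\zeta_0$. With probability at least $1-C(p^{-1}+n^{-1})$, it returns a rule that, up to exchanging the labels, misclassifies a new observation with probability at most $e^{-cr}$.*

## 4 Converse results for a symmetric mixture

### 4.1 Model

Fix an $s\times q$ matrix $F$ whose $\min(s,q)$ singular values equal one and whose rows all have squared norm $\min(s,q)/s$. For $q\ge s$, take orthonormal rows. For $q<s$, the Schur–Horn theorem gives a rank-$q$ projection $FF^T$ with constant diagonal.

Fix $\rho\in(0,1)$. Draw a uniform $s$-subset $S$ of the predictors and an independent Haar orthogonal $q\times q$ matrix $O$. Set $\beta_S=\rho FO$, with all other rows zero. Under $P_1$, given $\beta$, the $n$ observations are independent copies of

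$$Y=W\beta^TX+\epsilon,\qquad W\sim\mathrm{Unif}\{\pm1\},\quad X\sim N(0,I_p),\quad\epsilon\sim N(0,I_q-\beta^T\beta).$$

Under $P_0$, $X$ and $Y$ are independent standard normal vectors.

This mixture satisfies (C1)–(C3) with $M=1$ and $\omega_0=1/2$. For $q\le s$, its error covariance is the known matrix $(1-\rho^2)I_q$. With $v=\|\beta\|_F^2=\rho^2\min(s,q)$, we have

$$r=\frac{4v}{1+3\rho^2}\in[v,4v].\tag{7}$$

As $\rho$ varies, $r$ takes every value in $(0,\min(s,q))$.

### 4.2 Theoretical analysis

We use the low-degree framework (Hopkins, 2018; Kunisky et al., 2022). In it, the failure of polynomials of degree much larger than $\log p$ is taken as evidence that polynomial-time tests fail.

**Theorem 3.** *Let $\delta\in(0,1]$, $s^2\le p^{1-\delta}$, $p^\delta\ge4$ and $\lambda\ge1$. If*
$$n+\lambda\log p\le\frac{\delta^3}{11\lambda^2}\cdot\frac{s^2(q+\log p)}{r^2},$$
*then every polynomial $g$ of the data with degree at most $\lambda\log p$ satisfies*
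$$(\mathrm E_{P_1}g-\mathrm E_{P_0}g)^2\le8p^{-\delta/2}\,\mathrm{var}_{P_0}(g).$$

If $\delta$ is fixed, $n\ge\log p$ and $r=o(s\tau)$, we may let $\lambda\to\infty$. The bound thus matches the second term of (3), including the factor $q+\log p$.

The next result connects testing to labeling and describes what is possible without a limit on computation.

**Proposition 1.** *Consider the model of Section 4.1, with $n\ge q$.*

*(a) Let $\gamma\in(0,1]$ and $\gamma^2r\ge C(1+s\tau^2)$. Suppose a procedure returns signs $\widehat w_i$ with $|n^{-1}\sum_i\widehat w_iW_i|\ge\gamma$, with $P_1$-probability at least $1-\alpha$. With polynomial extra computation, it gives a test of $P_0$ against $P_1$ whose error probabilities sum to at most $\alpha+C/n$.*

*(b) For each $\eta\in(0,1/2)$ there is a constant $C_\eta$ with the following property. If $n\ge C_\eta s\log p$ and $r\ge C_\eta(1+s\tau^2)$, exhaustive least squares mislabels at most $\eta n$ observations, up to a global sign, with probability at least $1-C_\eta/n$.*

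*(c) If $\rho\le1/2$ and $r\le(\log n)/4$, every procedure recovers all labels, up to a global sign, with probability at most $2e^{-c\sqrt n}$.*

For example, fix $\rho$ and $\delta$, and let $C\log(np)\le q\le s\le p^{(1-\delta)/2}$, so that $r\asymp q$. When $s\log p\ll n\ll s^2/q$, exhaustive search finds almost all labels, but efficient labeling would solve a testing problem on which low-degree polynomials fail. When $n\ge C(s^2/q+s\log p)$, Algorithm 2 finds every label.

## 5 Discussion

With one response, a stronger signal does not remove the quadratic barrier, because $r<1$. Responses that separate the components in new directions do lower it. Theorems 1 and 3 both identify $s^2(q+\log p)/r^2$ as the relevant sample size.

The results have limits. Theorem 3 concerns low-degree polynomials, so it is evidence of hardness for general algorithms and not a proof of it. The upper bounds need $r$ to exceed a large constant, and so they do not cover one or a few responses. Identity (4) uses the normality of $X$. Algorithm 2 splits the sample into $O(K_0)$ batches to find the labels. We have not tracked the dependence on $K$, optimized the constants, or studied the method numerically.

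## Supplementary material

### S.1 Auxiliary results

We use two standard consequences of sub-Gaussian tail bounds, Bernstein's inequality and sphere nets (Vershynin, 2018, Chapters 2 and 4). Let $(U_i,U_i')\in\mathbb R^{d}\times\mathbb R^{d'}$ be i.i.d. pairs whose unit-vector marginals have sub-Gaussian norm at most $C$. The two vectors in a pair may be dependent. If $d+d'+x\le N$, then with probability at least $1-2e^{-x}$,

$$\Big\|\frac1N\sum_iU_iU_i'^T-\mathrm E\,U_1U_1'^T\Big\|_2\le C\sqrt{\frac{d+d'+x}{N}}.\tag{S1}$$

Also, $|U_1|$ has $L^u$ norm at most $C\sqrt{d+u}$ for $u\ge1$.

**Lemma S.1.** *Assume (C1). Let $\|\Sigma^{1/2}b\|_2\le\omega_0^{-1/2}$, and let $e$ be independent of $X$ with $\mathrm E\exp(u^Te)\le\exp(M|u|^2/2)$ for all $u$. Put $\xi=X(b^TX+e)^T-\Sigma b$. Then*
$$\log\mathrm E\exp\langle\xi,H\rangle\le C\|H\|_F^2\qquad\text{whenever }\|H\|_2\le c.$$

*Proof.* For a standard normal vector $g$ and a symmetric $B$ with $\|B\|_2\le1/4$, diagonalization gives $\log\mathrm E\exp(g^TBg-\mathrm{tr}B)\le2\|B\|_F^2$.

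Now $\langle\xi,H\rangle$ is the sum of $X^THe$ and the centered quadratic form $X^THb^TX-\mathrm E(X^THb^TX)$. By Cauchy–Schwarz, it suffices to bound the exponential moment of twice each term. For the quadratic form, the matrix $\Sigma^{1/2}Hb^T\Sigma^{1/2}$ has norms at most $C\|H\|_2$ and $C\|H\|_F$, and we apply the preceding bound to twice its symmetric part. For the other term, integrating over $e$ first gives
$$\mathrm E\exp(2X^THe)\le\mathrm E\exp(2M|H^TX|^2)\le\exp(C\|H\|_F^2).\qquad\square$$

The next bound is of the type proved by Adamczak et al. (2010). We give a proof along their lines.

**Lemma S.2.** *Let $\xi_1,\dots,\xi_N$ be independent random vectors with $\mathrm E\exp(|\langle\xi_i,z\rangle|/\sigma)\le2$ for all unit vectors $z$. Let $\Xi$ have rows $\xi_i^T$. For $u\ge1$ and an absolute constant $C$,*
$$\big\|\,\|\Xi\|_2\big\|_{L^{2u}}\le\big\|\max_i|\xi_i|\big\|_{L^{2u}}+C\sigma(\sqrt N+u).$$

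*Proof.* Let $I$ be a uniformly random subset of $\{1,\dots,N\}$, with complement $J$. Each ordered pair $i\ne j$ lies in $I\times J$ with probability $1/4$. Hence
$$\|\Xi\|_2^2\le\max_i|\xi_i|^2+4\,\mathrm E_I\|\Xi_I\Xi_J^T\|_2.$$

Fix $I$. For integers $0\le h\le\log_2N$, let $U_h$ be the maximum of $\sum_{i\in I'}|\langle\xi_i,\Xi_J^Tb\rangle|$ over $I'\subset I$ with $|I'|\le2^h$ and over unit vectors $b$ with at most $2^{h+1}$ nonzero entries. Define $U_h'$ by exchanging $I$ and $J$.

For a unit vector $a$, let $a^h$ keep the entries whose rank by decreasing magnitude lies in $[2^h,2^{h+1})$. It has at most $2^h$ nonzero entries, each of magnitude at most $2^{-h/2}$. For unit $a$ and $b$,
$$a^T\Xi_I\Xi_J^Tb=\sum_h(a^h)^T\Xi_I\Xi_J^T\sum_{l\le h}b^l+\sum_h\Big(\sum_{l<h}a^l\Big)^T\Xi_I\Xi_J^Tb^h\le\sum_h2^{-h/2}(U_h+U_h').$$

Condition on $\Xi_J$. The sum defining $U_h$ is a seminorm in $b$. At the cost of a factor two, we may therefore restrict $b$ to a $1/2$-net on each support. There are then at most $\exp\{C2^h\log(2N/2^h)\}$ pairs $(I',b)$. For each pair, the sum divided by $\sigma\|\Xi_J\|_2$ has exponential moment at most $2^{2^h}$. A union bound shows that the conditional $L^u$ norm of $U_h$ is at most
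$$C\sigma\|\Xi_J\|_2\{2^h\log(2N/2^h)+u\}.$$
The same argument applies to $U_h'$.

Let $x=\|\,\|\Xi\|_2\|_{L^{2u}}$, which is finite. Since $\sum_h2^{h/2}\log(2N/2^h)\le C\sqrt N$, Minkowski's inequality gives
$$x^2\le\big\|\max_i|\xi_i|\big\|_{L^{2u}}^2+C\sigma(\sqrt N+u)\,x.$$
This implies the claim. $\square$

### S.2 Proof of Lemma 1

*A good event.* Let $\Gamma_0=\Gamma(\bar\beta)$ and $U=\Gamma_0^{-1/2}(Y-\bar\beta^TX)$. Then $U$ has identity covariance and is uncorrelated with $X$. It is sub-Gaussian with constant $C$, because $(\beta_k-\bar\beta)^T\Sigma(\beta_k-\bar\beta)\preceq\Gamma_0/\omega_0$ and $\Sigma_y\preceq\Gamma_0$.

By (S1), (C4) and union bounds, two statements hold with probability at least $1-C/p$. First, $\max_j|N^{-1}\sum_iX_{ij}U_i|\le C\tau$. Second, for all $u$ and all $w$ with at most $2m$ nonzero entries, $N^{-1}\sum_i(w^TX_i+u^TU_i)^2$ is within a factor two of $w^T\Sigma w+|u|^2$.

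Consequently, for all $\beta$ with at most $m$ nonzero rows and all $E$ with at most $2m$ nonzero rows,

$$\tfrac12\Gamma(\beta)\preceq\widehat\Gamma(\beta)\preceq2\Gamma(\beta),\qquad\frac{\|E\|_F^2}{2M}\le\frac{\|\mathbf XE\|_F^2}{N}\le2M\|E\|_F^2.\tag{S2}$$

The rest of the proof is deterministic, so $A$ may depend on the data.

*One update.* Fix a positive definite $A$. Write $\|E\|=\|EA\|_F$, let $\langle\cdot,\cdot\rangle_A$ be the corresponding inner product, and put $f(\beta)=\|(\mathbf Y-\mathbf X\beta)A\|_F^2/N$. Let $\beta$ have at most $m$ nonzero rows, let $z$ be the argument of $\mathcal H_A$ in (5), and set $\theta=1/(16M^2)$. The following analysis adapts Jain et al. (2014) and Liu and Barber (2020).

We first claim that
$$2\langle\bar\beta-\beta^+,z-\beta^+\rangle_A\le\theta\|\bar\beta-\beta^+\|^2.\tag{S3}$$
This is trivial if $m=p$. Otherwise enlarge $S$ to size $s$. Let $J$ be the set of kept rows, $a$ the smallest kept row norm of $zA$, and $\ell=|S\setminus J|$. The inner product is at most $a\sqrt\ell\,\|\bar\beta_{J^c}\|$, while
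$$\|\bar\beta-\beta^+\|^2\ge\|\bar\beta_{J^c}\|^2+(m-s+\ell)a^2\ge2a\sqrt{m-s+\ell}\,\|\bar\beta_{J^c}\|.$$
Since $\ell/(m-s+\ell)\le s/m\le\theta^2$, (S3) follows.

Define $\bar f(B)=f(\beta)+4M(\|B-z\|^2-\|\beta-z\|^2)$. This is the linearization of $f$ at $\beta$ plus $4M\|B-\beta\|^2$. The matrix $\beta^+$ minimizes it among matrices with at most $m$ nonzero rows. By (S2),
$$f(\beta^+)+2M\|\beta^+-\beta\|^2\le\bar f(\beta^+)\le f(\beta).\tag{S4}$$
Also, (S3) and (S2) give
$$\bar f(\beta^+)+4M(1-\theta)\|\bar\beta-\beta^+\|^2\le\bar f(\bar\beta)\le f(\bar\beta)+4M(1-2\theta)\|\bar\beta-\beta\|^2.$$
Insert $\|\bar\beta-\beta\|^2\le(1+\theta)\|\bar\beta-\beta^+\|^2+(1+\theta^{-1})\|\beta^+-\beta\|^2$. Since $(1-2\theta)(1+\theta)\le1-\theta$, we obtain
$$\bar f(\beta^+)-f(\bar\beta)\le4M(1+\theta^{-1})\|\beta^+-\beta\|^2.$$
Together with (S4), this yields
$$f(\beta)-f(\bar\beta)\le(3+2/\theta)\{f(\beta)-f(\beta^+)\}.\tag{S5}$$

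Next, expand $f$ around $\bar\beta$. The quadratic term is at least $\|\beta-\bar\beta\|^2/(2M)$. The linear term involves at most $2m$ rows, so its magnitude is at most $C\sqrt s\,\tau\|\Gamma_0^{1/2}A\|_2\|\beta-\bar\beta\|$. Hence
$$\frac{\|\beta-\bar\beta\|^2}{4M}\le f(\beta)-f(\bar\beta)+Cs\tau^2\|\Gamma_0^{1/2}A\|_2^2.\tag{S6}$$

*The stopping rule.* Take $A=\widehat\Gamma(\beta)^{-1/2}$, so that $f(\beta)=q$. If the iteration does not stop at $\beta$, the inequality $\log x\le x-1$ gives
$$\log\det\widehat\Gamma(\beta^+)-\log\det\widehat\Gamma(\beta)\le f(\beta^+)-q<-1.$$
By (S2), $\widehat\Gamma(0)\preceq2\Gamma(0)$, and every iterate has $\widehat\Gamma(\beta)\succeq\Sigma_y/2$. This bounds the number of iterations.

At $\beta=\widehat\beta$ we have $f(\beta)-f(\beta^+)\le1$, and (S2) gives $\|\Gamma_0^{1/2}A\|_2^2\le2$. By (S5) and (S6), $\|(\widehat\beta-\bar\beta)A\|_F^2\le C(1+s\tau^2)$. The lemma follows because $\Gamma(\widehat\beta)^{-1}\preceq2A^2$ and $\Sigma\preceq MI_p$. $\square$

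### S.3 Proof of Lemma 2

Condition on the first sample, and suppose that the conclusion of Lemma 1 holds. Put
$$\Gamma=\Gamma(\widehat\beta),\qquad b_k=(\beta_k-\widehat\beta)\Gamma^{-1/2},\qquad R=\Gamma^{-1/2}(Y-\widehat\beta^TX)=b_W^TX+\Gamma^{-1/2}\epsilon.$$
Then $\mathrm E(RR^T)=I_q$ and $\sum_k\omega_kb_k^T\Sigma b_k\preceq I_q$. So $R$ is sub-Gaussian with constant $C$, and Lemma S.1 applies within each component.

Let $a_{kj}^T$ be row $j$ of $\Sigma b_k$. Each $b_k$ has rank at most $s+m$, so
$$\sum_{j,k}\omega_k|a_{kj}|^2\le M\min\{q,K_0(s+m)\}\le C\min(q,s).\tag{S7}$$

**Step 1: screening.** Given $W=k$, the vector $R$ is $a_{kj}X_j/\Sigma_{jj}$ plus a centered vector independent of $X_j$. A Gaussian integral gives $\mathrm{cov}\{\phi(X_j),X_j^2\}=-\Sigma_{jj}^2(1+\Sigma_{jj})^{-3/2}$. Since $W$ is independent of $X$, we obtain (4) in the form
$$\Psi_j:=\mathrm{cov}\{\phi(X_j),RR^T\}=-(1+\Sigma_{jj})^{-3/2}\sum_k\omega_ka_{kj}a_{kj}^T.$$

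Let $\widehat\Psi_j=N^{-1}\sum_i\{\phi(X_{ij})-\bar\phi_j\}R_iR_i^T$. Apply (S1) to the pairs $(\phi(X_j)R,R)$ and $(R,R)$, and Hoeffding's inequality to $\bar\phi_j$. With probability at least $1-C/p$,
$$\max_j\|\widehat\Psi_j-\Psi_j\|_2\le C_1\tau,\qquad\Big\|\frac1N\sum_iR_iR_i^T-I_q\Big\|_2\le\frac12.$$
On this event $\widetilde Y_i=GR_i$, where $G=\widehat\Gamma(\widehat\beta)^{-1/2}\Gamma^{1/2}$ has squared singular values in $[1/2,2]$. The screening statistic is therefore within a factor two of $\|\widehat\Psi_j\|_2$.

Take $c_1=4C_1$. Then $j\in T$ implies $\|\Psi_j\|_2\ge C_1\tau$, and $j\notin T$ implies $\|\Psi_j\|_2\le9C_1\tau$. Thus
$$T\subset T_+:=\{j:\|\Psi_j\|_2\ge C_1\tau\},\qquad\max_k|a_{kj}|^2\le C\tau\quad\text{for }j\notin T.\tag{S8}$$
The set $T_+$ does not depend on the second sample. By (S7), $|T_+|\le C\min(q,s)/\tau$.

**Step 2: the noise matrix.** Let $\xi_i=(X_iR_i^T-\Sigma b_{W_i})_{T_+}$, and let $\Xi$ have the vectorized $\xi_i$ as rows. By Lemma S.1, the hypothesis of Lemma S.2 holds with $\sigma=C$.

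Take $u=\log n$. By Cauchy–Schwarz and the moment bound after (S1), $\|\xi_i\|_F$ has $L^{2u}$ norm at most $C\{(|T_+|+u)(q+u)\}^{1/2}$. The maximum over $i$ costs a factor $N^{1/(2u)}\le\sqrt e$. Lemma S.2 and Markov's inequality give, with probability at least $1-n^{-2}$,
$$\|\Xi\|_2^2\le C\{n+(|T_+|+\log n)(q+\log n)\}\le Cn\zeta_0.\tag{S9}$$
The last step uses $q\le\tau^2n$, which gives $|T_+|q\le Cs\tau n$ and $|T_+|+q\le C\tau n$.

**Step 3: the centers.** Let $\mu_k=(\Sigma b_k)_TG^T$. Then $Z_i=\mu_{W_i}+(\xi_i)_TG^T$. Because $T\subset T_+$, the matrix with rows $Z_i-\mu_{W_i}$ has spectral norm at most $\sqrt2\|\Xi\|_2$. This holds although $T$ and $G$ depend on the sample.

The matrix with rows $\mu_{W_i}$ has rank at most $K_0$. It differs from the best rank-$K_0$ approximation of the data by a matrix of rank at most $2K_0$ and spectral norm at most $2\sqrt2\|\Xi\|_2$. It is also a feasible solution of the $K_0$-means problem. Hence the centers $\widehat\mu(i)$ assigned to the observations satisfy
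$$\sum_i\|\widehat\mu(i)-\mu_{W_i}\|_F^2\le C\|\Xi\|_2^2\le Cn\zeta_0.$$

With probability at least $1-Ce^{-cn}$, every component has at least $\omega_0N/2$ observations. It then shares at least $\omega_0^2N/2$ of them with one cluster, and that cluster is kept. Averaging over the shared observations shows that every $\mu_k$ is within $C_2\sqrt{\zeta_0}$ of a kept center. Averaging over a kept cluster shows that its center is within $C_2\sqrt{\zeta_0}$ of some $\mu_k$.

We have $\|\mu_k\|_2\le\sqrt{2M/\omega_0}$. Capping singular values is the Frobenius projection onto the spectral-norm ball of this radius. It therefore preserves both statements.

**Step 4: proof of (a).** Take $c_2\ge(4K_0C_2)^2$, and suppose that a cut is made. Then $C_2\sqrt{\zeta_0}\le D/(4K_0)$. The projections of the kept centers span a length of at least $D$, so the largest gap is at least $D/K_0$. By Step 3,
$$|\langle\mu_k,H\rangle-h|\ge D/(4K_0)\quad\text{for every }k,$$
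and both sides of $h$ contain some $\langle\mu_k,H\rangle$.

A new observation from component $k$ goes to the wrong side only if $|\langle\xi_T,HG\rangle|\ge D/(4K_0)$, where $\xi=XR^T-\Sigma b_k$. Here $\|HG\|_F\le\sqrt2$, and the capping gives $\|HG\|_2\le C/D$.

Apply Lemma S.1 to $\pm c'DHG$, padded with zero rows, where $c'$ is a small constant. Chernoff's bound gives an error probability of at most
$$2\exp\{-c'D^2/(4K_0)+Cc'^2D^2\}\le2e^{-2cD^2}.$$
The constant $c$ does not depend on $c_2$. Since $D^2\ge c_2\zeta$ and $\zeta\ge1$, taking $c_2$ large proves (a).

**Step 5: proof of (b).** Let $r^*=\max_{k\ne l}r_{kl}$. The map
$$B\mapsto\mathrm{tr}\{(\Sigma_y+B)^{-1}B\}=q-\mathrm{tr}\{(\Sigma_y+B)^{-1}\Sigma_y\}$$
is increasing on positive semidefinite matrices. By (6), $\Gamma-\Sigma_y\succeq V\succeq\omega_0^2V_{kl}$ for every pair. Thus (2) gives $\mathrm{tr}\{\Gamma^{-1}(\Gamma-\Sigma_y)\}\ge\omega_0^2r^*$. By (6) and Lemma 1,
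$$\mathrm{tr}(\Gamma^{-1}V)\ge\omega_0^2r^*-C(1+s\tau^2)\ge\omega_0^2r^*/2,$$
provided that $r^*/\zeta$ is large enough.

By the definition of $V$, some pair $k,l$ has $\mathrm{tr}(\Gamma^{-1}V_{kl})\ge\omega_0^2r^*$. The matrix $B=b_k-b_l$ vanishes outside $S$, so
$$\|(\Sigma B)_S\|_F^2=\|\Sigma_{SS}B_S\|_F^2\ge M^{-1}\mathrm{tr}(B^T\Sigma B)\ge\omega_0^2r^*/M.$$
By (S8), the rows in $S\setminus T$ contribute at most $Cs\tau$. Therefore
$$\|\mu_k-\mu_l\|_F^2\ge\tfrac12(\omega_0^2r^*/M-Cs\tau).$$
Step 3 gives $D\ge\|\mu_k-\mu_l\|_F-2C_2\sqrt{\zeta_0}$. For $r^*/\zeta$ large enough, $D^2\ge cr^*\ge c_2\zeta$, and a cut is made. $\square$

### S.4 Proofs of Theorems 1 and 2

Theorem 2 follows by combining the two parts of Lemma 2.

For Theorem 1, note that $\zeta=\zeta_0+\log n\le3(\log n+s\tau)$. We follow one tree level by level. The induction hypothesis has two parts:

- The current terminal nodes correspond to a partition of the components into nonempty sets.
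- Each cut sends a new observation from one of its components to the wrong side with probability at most $n^{-3}$.

Condition on the earlier batches. With probability at least $1-Cn^{-2}$, all observations in the next two batches reach their correct nodes. The algorithm at the node for a set $\mathcal A$ then receives exactly the observations with $W_i\in\mathcal A$.

We apply Lemma 2 to these subsamples, which are defined by the true labels. Given their sizes, they are independent samples from the law given $W\in\mathcal A$. Both sizes are at least $\omega_0^2n/14$, except with probability $Ce^{-cn}$. By Lemma 2(a), a node with one component is not cut. By Lemma 2(b), a node with two or more components is cut, and by (a) the induction hypothesis is preserved.

There are at most $2K-1$ nodes and at most $K\le K_0$ levels. So, with probability at least $1-C(p^{-1}+n^{-1})$, each tree has one leaf per component. Each tree is independent of the observations that it labels, and a union bound shows that all these labels are correct, except with probability $Cn^{-2}$. Part three contains every component, except with probability $Ce^{-cn}$, so the leaves are matched correctly.

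The operation count follows from Lemma 1, because $\mathrm E(YY^T\mid W\in\mathcal A)\preceq\mathrm E(YY^T)/\omega_0$.

Finally, apply Section S.2 to the true group $k$, with $\bar\beta=\beta_k$, $\Gamma_0=\Sigma_y$ and $A=I_q$. Let $g_t=f(\widehat\beta_k^{(t)})-f(\beta_k)$. By (S5), $g_{t+1}\le\kappa g_t$, where $\kappa=1-(3+2/\theta)^{-1}$. The expansion used for (S6), with the upper bound in (S2), gives
$$g_0\le C(\|\beta_k\|_F^2+\|\Sigma_y\|_2s\tau^2).$$
Substituting $g_t\le\kappa^tg_0$ into (S6) completes the proof. $\square$

### S.5 Proof of Theorem 3

Put $d=\lambda\log p$. Let $L^{\le d}$ be the projection of $dP_1/dP_0$ onto the polynomials of degree at most $d$ in $L^2(P_0)$. By Cauchy–Schwarz, it suffices to show that $\|L^{\le d}\|^2-1\le8p^{-\delta/2}$.

**Step 1: Hermite expansion.** Given $\beta$ and $W=1$, one observation is centered normal with covariance
$$I+A_\beta,\qquad A_\beta=\begin{pmatrix}0&\beta\\\beta^T&0\end{pmatrix}.$$
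Let $L_\beta$ be its density relative to the standard normal law. Since $\rho<1$, a Gaussian integral gives
$$\langle L_\beta,L_{\beta'}\rangle=\det(I-A_\beta A_{\beta'})^{-1/2}=\det(I_q-\beta^T\beta')^{-1}.$$

The function $L_\beta$ is even, so it has Hermite components $L_\beta^{[2t]}$ only in even degrees. Applying the Ornstein–Uhlenbeck operator gives $L_{z\beta}=\sum_tz^tL_\beta^{[2t]}$ for $z\in[0,1]$. Hence $h_t=\langle L_\beta^{[2t]},L_{\beta'}^{[2t]}\rangle$ satisfies
$$\sum_{t\ge0}h_tz^t=\det(I_q-z\beta^T\beta')^{-1}=\exp\Big[\sum_{j\ge1}\frac{z^j}{j}\mathrm{tr}\{(\beta^T\beta')^j\}\Big].\tag{S10}$$

Changing the sign of $\beta$ or $\beta'$ multiplies $h_t$ by $(-1)^t$, so averaging over the labels removes odd $t$. With $\beta,\beta'$ drawn independently from the prior,
$$\|L^{\le d}\|^2=\mathrm E\sum_{k_1+\dots+k_n\le d/4}\ \prod_{i=1}^nh_{2k_i}.$$

**Step 2: the overlap.** Let $J=S\cap S'$ and $\nu=|J|$. Put $B=\beta'_J\beta_J^T$ and $u=\max\{|\mathrm{tr}B|,\|B\|_F\}$. Then
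$$|\mathrm{tr}\{(\beta^T\beta')^j\}|=|\mathrm{tr}(B^j)|\le u^j\quad\text{for all }j\ge1.$$
Comparing coefficients in (S10) with those of $(1-zu)^{-1}$ gives $|h_t|\le u^t$. Thus
$$\|L^{\le d}\|^2-1\le\sum_{1\le k\le d/4}\binom{n+k-1}{k}\mathrm Eu^{2k}.\tag{S11}$$

Given the supports, each entry of $B$ has the law of $(v/s)\vartheta$, where $\vartheta$ is one coordinate of a uniform unit vector in $\mathbb R^q$. Its moments satisfy
$$\mathrm E\vartheta^{2k}=\prod_{i=0}^{k-1}\frac{2i+1}{q+2i}\le\Big(\frac{2k}{q+k}\Big)^k.$$
Apply Minkowski's inequality to $\mathrm{tr}B$ and to $\|B\|_F^2$, and use $v\le r$. This gives
$$\mathrm Eu^{2k}\le2\,\mathrm E(\nu^{2k})\Big\{\frac{2kr^2}{s^2(q+k)}\Big\}^k.$$

For $j\ge1$, we have $\mathbb P(\nu\ge j)\le\binom sj(s/p)^j\le p^{-\delta j}$. Put $b=\lambda/\delta\ge1$. Then $j\le be^{(j-1)/b}$, so $j^{2k}\le b^{2k}p^{\delta(j-1)/2}$ for $k\le d/4$. Summing over $j$ and using $p^\delta\ge4$ gives
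$$\mathrm E\nu^{2k}\le2p^{-\delta}b^{2k}.$$

**Step 3: summation.** Let
$$y=\frac{2e(n+d)r^2\lambda^2}{\delta^2s^2(q+\log p)}.$$
The hypothesis gives $y\le2e\delta/11\le\delta/2$. In (S11), use
$$\binom{n+k-1}{k}\le\Big\{\frac{e(n+d)}{k}\Big\}^k,\qquad\frac{q+\log p}{q+k}\le\max\Big(1,\frac{\log p}{k}\Big).$$
We obtain
$$\|L^{\le d}\|^2-1\le4p^{-\delta}\sum_{k\ge1}\Big\{y^k+\frac{(y\log p)^k}{k!}\Big\}\le4p^{-\delta}(1+p^{\delta/2})\le8p^{-\delta/2}.\qquad\square$$

### S.6 Proof of Proposition 1

**(a)** For $w\in\{\pm1\}^n$, define
$$\Phi(w)=\max_{|J|=s}\Big\|\frac1n\sum_iw_iX_{i,J}Y_i^T\Big\|_F.$$
This is computed by sorting row norms.

Under $P_0$, $\|\mathbf Y\|_2\le3\sqrt n$ except with probability $e^{-n/2}$. Condition on such a $\mathbf Y$. For fixed $(w,J)$, the norm above is a $3/\sqrt n$-Lipschitz function of $\mathbf X$, with mean at most $3\sqrt{sq/n}$. Gaussian concentration and a union bound over at most $2^np^s$ pairs give
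$$\max_w\Phi(w)\le C_3\sqrt{1+s\tau^2}$$
except with probability $e^{-n}$.

Under $P_1$, given $\beta$, the variables $W_iX_i^T\beta Y_i$ are independent, with mean $v$ and variance $v+\|\beta^T\beta\|_F^2\le2v$. By Chebyshev's inequality, $n^{-1}\sum_i|W_iX_i^T\beta Y_i-v|\le2\sqrt v$ except with probability $6/n$. On this event, for every $w$,
$$\Phi(w)\ge\frac1{\sqrt v}\Big|\frac1n\sum_iw_iX_i^T\beta Y_i\Big|\ge\sqrt v\,\Big|\frac1n\sum_iw_iW_i\Big|-2.$$
By (7), the test that rejects when $\Phi(\widehat w)>C_3\sqrt{1+s\tau^2}$ has the stated errors.

**(b)** Let $(\widehat w,\widehat B)$ minimize $\sum_i|Y_i-w_iB^TX_i|^2$ over signs $w_i$ and matrices $B$ with at most $s$ nonzero rows. Condition on $\beta$, the predictors and the labels.

For a fixed sign vector and support, the fitted means and the true mean lie in a linear space of dimension at most $sq+1$. The fit has residual sum of squares no larger than that of the truth. Its distance from the true mean is therefore at most twice the norm of the projection of the errors onto this space. The errors are Gaussian with covariance at most the identity. A union bound over at most $2^np^s$ spaces gives, except with probability $e^{-n}$,
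$$\sum_i|\widehat w_i\widehat B^TX_i-W_i\beta^TX_i|^2\le Cn(1+s\tau^2).\tag{S12}$$

Consider the slabs $\{x:|a^Tx|\le\eta/4\}$, where $a$ is a unit vector with at most $2s$ nonzero entries. Each has probability at most $\eta/4$, and they form a class of VC dimension $O(s\log p)$. By the Vapnik–Chervonenkis inequality, none contains more than $\eta n/2$ sample points, except with probability $C_\eta/n$. Hence
$$\sum_{i\in I}(a^TX_i)^2\ge\eta^3n/32$$
for all such $a$ and all sets $I$ with $|I|\ge\eta n$.

Suppose that both $\{i:\widehat w_i=W_i\}$ and $\{i:\widehat w_i=-W_i\}$ have at least $\eta n$ elements. Apply the last bound to the columns of $\widehat B-\beta$ and $\widehat B+\beta$. By (S12), both matrices have squared Frobenius norm at most $C\eta^{-3}(1+s\tau^2)$. Then $v\le C\eta^{-3}(1+s\tau^2)$, which contradicts (7) and the hypothesis when $C_\eta$ is large.

**(c)** Reveal $\beta$. The Bayes error for one label is $\mathbb P(g>|\Sigma_y^{-1/2}\beta^TX|)$, where $g$ is an independent standard normal variable. We have
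$$\mathrm E|\Sigma_y^{-1/2}\beta^TX|^2=\frac{v}{1-\rho^2}\le\frac{4r}{3},$$
so this squared norm is at most $8r/3$ with probability at least $1/2$. Since $\mathbb P(g>x)\ge ce^{-3x^2/4}$ for $x\ge0$, the Bayes error is at least $ce^{-2r}\ge cn^{-1/2}$.

Given $\beta$, the observations are independent. Any estimate therefore equals the label vector with probability at most $(1-cn^{-1/2})^n$. The same bound holds for its negative, which proves (c). $\square$
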